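# A hidden maximum principle and global convergence of the primal-dual active set method for parabolic control problems with one collocated mixed constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear-quadratic parabolic control problems with one time-dependent input and a mixed control-state constraint whose sensor coincides with the actuator. Pure control constraints are included. The elliptic operator is symmetric, coercive and independent of time, and there is no terminal cost. We prove that the Hessian of the Lavrentiev-transformed problem is a quotient of two sub-Markov generators, for the full model and for every Galerkin model. For a one-sided constraint the undamped primal-dual active set method is therefore a policy iteration. It converges from every starting point, for all positive control costs and Lavrentiev parameters. With $N$ implicit Euler steps it terminates after $O(N^3\log N)$ iterations, uniformly in these parameters. Two-sided constraints are handled by delaying the update of one active set. We also obtain a maximum norm a-posteriori estimate for the constrained output whose constant is independent of the Lavrentiev parameter. Examples show that the method can cycle if sensor and actuator differ, if there are two inputs or a terminal cost, or if both active sets are updated together.

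## 1 Introduction

This paper is concerned with linear-quadratic parabolic control problems subject to $u_a\le\varepsilon u+\mathcal Iy\le u_b$, where $\mathcal Iy$ is an output of the state. For small $\varepsilon>0$ this is the Lavrentiev regularization of a state constraint [17]. Gubisch and Volkwein [7] solve such problems by the primal-dual active set method, applied to Galerkin models from proper orthogonal decomposition (POD), and they extend the a-posteriori estimate of [22] to this setting. Their first experiment, which has ten inputs, exhibits two difficulties. The active set iteration does not settle for some POD models, and the error bound is far too large for small $\varepsilon$.

The active set method is locally superlinearly convergent [8, 9]. Convergence from an arbitrary starting point is known if the control cost is sufficiently large [2, 15]. It is also known if the Hessian is an M-matrix, is close to one, or satisfies conditions of diagonal dominance type [8, 13]. For general matrices the method can cycle [1, 4], so convergence for small parameters is usually enforced by damping or other safeguards [4, 10]. We know of no earlier result for parabolic tracking problems that covers the undamped method for all control costs and all $\varepsilon$. Concerning certification, the recent error bounds of [14] for output constraints refer to a prescribed regularization parameter.

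We show that both difficulties can be resolved for a single input with a collocated sensor, a time-independent symmetric coercive operator and no terminal cost. The space dimension and the Galerkin space are arbitrary. Our main tool is the factorization
$$\mathcal H=\gamma\,(1-\mathcal P_2)(1-\mathcal P_1)^{-1}$$
of the Hessian with respect to the constrained variable. Here $\gamma>0$, and $\mathcal P_1,\mathcal P_2$ are order preserving strict contractions in the maximum norm. The kernel of $\mathcal H$ may have both signs, but the optimality system becomes a dynamic programming equation for a hidden variable. This yields global convergence for one bound, a polynomial bound on the number of iterations after time discretization, and a convergent variant for two bounds. It also yields an a-posteriori estimate that remains valid at $\varepsilon=0$. The restriction to one input is essential, since the method can cycle for two collocated inputs.

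Several ingredients are classical. Matrices with such a factorization were studied by Mangasarian [16] and Pang [19]. Policy iteration is due to Howard [12], its nested form to Hoffman and Karp [11], and its relation to active set methods is discussed in [3]. The argument that turns a discount factor into an iteration count is due to Ye [25], in the form given by Scherrer [24]. The sign of $\mathcal P_2$ is a half-line version of facts on Wiener–Hopf factors [20, 23]. The construction of $\mathcal P_1$ uses Feller's boundary conditions [6] and the calculus of Stieltjes functions [21]. Maximum principles were used for a-posteriori estimates of obstacle problems in [18]. The new point is that the control problem has this structure for all values of its parameters.

Section 2 states the problem and the algorithm, and Section 3 establishes the factorization. Convergence is treated in Section 4 and error estimation in Section 5. Section 6 contains the counterexamples. The longer proofs are collected in the Appendix.

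## 2 The optimal control problem

Here we fix the setting, pass to a problem with box constraints and state the algorithm. The notation follows [7].

### 2.1 Problem formulation

We work in a Gelfand triple $V\hookrightarrow H\hookrightarrow V'$ of real separable Hilbert spaces whose first embedding is compact. Let $T>0$, $U=L^2(0,T)$, $\chi\in V'$ and $\theta\in\{0,1\}$. The control and output operators are
$$(\mathcal Bu)(t)=u(t)\chi,\qquad (\mathcal Iy)(t)=\theta\,(\mathcal B^\star y)(t)=\theta\langle\chi,y(t)\rangle .$$
For $f\in L^2(0,T;V')$ and $y_\circ\in H$ the state solves
$$\frac{\mathrm d}{\mathrm dt}\langle y(t),\varphi\rangle_H+a(y(t),\varphi)=\langle (f+\mathcal Bu)(t),\varphi\rangle\quad\forall\varphi\in V,\qquad y(0)=y_\circ. \tag{2.1}$$
Given $\sigma>0$, $\sigma_Q\ge0$, $\varepsilon>0$ and $y_Q\in L^2(0,T;H)$, we consider
$$\min\ \frac{\sigma_Q}2\int_0^T\|y-y_Q\|_H^2\,\mathrm dt+\frac\sigma2\|u\|_U^2\quad\text{s.t. (2.1) and}\quad u_a\le\varepsilon u+\mathcal Iy\le u_b. \tag{P}$$
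The value $\theta=1$ gives the collocated mixed constraint, and $\theta=0$ gives a pure control constraint. The adjoint equation for a multiplier $\lambda\in U$ is
$$-\frac{\mathrm d}{\mathrm dt}\langle p,\varphi\rangle_H+a(p,\varphi)=\sigma_Q\langle y_Q-y,\varphi\rangle_H-\theta\lambda\langle\chi,\varphi\rangle\quad\forall\varphi\in V,\qquad p(T)=0. \tag{2.2}$$
We write $\hat y$ and $\hat p$ for the solutions with $u=\lambda=0$. The following hypothesis is in force in Sections 2–5.

**Assumption 1** *The bilinear form $a$ is bounded, symmetric, coercive on $V$ and independent of $t$. We have $\mathcal I\hat y\in L^\infty(0,T)$ and $u_a\le u_b$. Each bound either belongs to $L^\infty(0,T)$ or is absent, that is, $u_a\equiv-\infty$ or $u_b\equiv\infty$.*

Since $\hat p\in L^\infty(0,T;V)$, the function $g=\mathcal B^\star\hat p$ is bounded. Our estimates involve the constants
$$\eta=\inf_{\varphi\in V\setminus\{0\}}\frac{a(\varphi,\varphi)}{\|\varphi\|_H^2},\qquad \kappa=\sup_{\varphi\in V\setminus\{0\}}\frac{\langle\chi,\varphi\rangle^2}{a(\varphi,\varphi)},$$
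$$c_1=1+\frac{\sigma_Q\kappa}{\sigma\eta},\qquad c_2=\Big(1+\frac{\theta\kappa}\varepsilon\Big)^2,\qquad c=\max(c_1,c_2),\qquad\beta=1-\frac1c .$$

*Remark 2.1* The setting covers the heat equation with a distributed shape function $\chi\in L^2(\Omega)$, as in [7, Section 2.6], and Robin boundary control with $\langle\chi,\varphi\rangle=\int_{\Gamma_0}\varphi\,\mathrm ds$. The function $\mathcal I\hat y$ is bounded if $\chi\in H$, or if $y_\circ\in V$ and $f\in L^2(0,T;H)$. $\Diamond$

### 2.2 Galerkin approximation and restatement with box constraints

Let $V^\ell$ be a closed subspace of $V$, for instance a POD space, a finite element space or $V$ itself. As in [7, Section 4.2], the differences $y-\hat y$ and $p-\hat p$ are computed by the Galerkin method in $V^\ell$. All results of Sections 3 and 4 hold for every $V^\ell$, so we omit the index $\ell$ on operators and solutions.

Let $\mathcal Su=y-\hat y$, let $\mathcal S^\star$ be the adjoint of $\mathcal S:U\to L^2(0,T;H)$, and put
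$$\mathcal F=\varepsilon+\mathcal I\mathcal S,\qquad\mathcal M=\sigma+\sigma_Q\mathcal S^\star\mathcal S,\qquad\gamma=\sigma/\varepsilon^2 .$$
The operator $\mathcal F$ is invertible; compare [7, Remark 2.3]. Indeed, $\mathcal Fu=v$ holds if and only if $u=(v-\mathcal Iz)/\varepsilon$, where $z=\mathcal Su$ is the solution with values in $V^\ell$ of
$$\frac{\mathrm d}{\mathrm dt}\langle z,\varphi\rangle_H+a_\varepsilon(z,\varphi)=\frac v\varepsilon\langle\chi,\varphi\rangle\quad\forall\varphi\in V^\ell,\qquad z(0)=0. \tag{2.3}$$
The form $a_\varepsilon(\psi,\varphi)=a(\psi,\varphi)+\theta\varepsilon^{-1}\langle\chi,\psi\rangle\langle\chi,\varphi\rangle$ is again bounded, symmetric and coercive.

The gradient equation $\sigma u-\mathcal B^\star p+\varepsilon\lambda=0$ reads $\mathcal Mu+\mathcal F^\star\lambda=g$. We set
$$v=\mathcal Fu,\quad v_a=u_a-\mathcal I\hat y,\quad v_b=u_b-\mathcal I\hat y,\quad \mathcal H=\mathcal F^{-\star}\mathcal M\mathcal F^{-1},\quad d=\mathcal F^{-\star}g .$$
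With $\mathbb Ps=\max(v_a,\min(s,v_b))$, the optimality system is
$$\lambda=d-\mathcal Hv,\qquad v=\mathbb P(v+\lambda/\gamma). \tag{2.4}$$
It characterizes the minimizer of $\frac12\langle\mathcal Hv,v\rangle_U-\langle d,v\rangle_U$ subject to $v_a\le v\le v_b$. Since $\mathcal H$ is coercive, (2.4) has a unique solution $(\bar v,\bar\lambda)$. The optimal control is $\bar u=\mathcal F^{-1}\bar v$.

### 2.3 The primal-dual active set method

We state the method with an additional integer $n$, which delays the update of the lower active set.

**Algorithm 1** (Primal-dual active set method with delay $n$)

*Require:* $n\ge1$ and disjoint measurable sets $\mathcal A_a^0,\mathcal A_b^0\subset(0,T)$. The set belonging to an absent bound is empty. For $k=0,1,\dots$:

1. Solve $\lambda^k=d-\mathcal Hv^k$ with $v^k=v_a$ on $\mathcal A_a^k$, $v^k=v_b$ on $\mathcal A_b^k$ and $\lambda^k=0$ elsewhere.
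2. Set $u^k=\mathcal F^{-1}v^k$ and $s^k=v^k+\lambda^k/\gamma$. Stop if $v^k=\mathbb Ps^k$.
3. If $n$ divides $k$, set $\mathcal A_a^{k+1}=\{s^k<v_a\}$. Otherwise set $\mathcal A_a^{k+1}=\mathcal A_a^k$.
4. Set $\mathcal A_b^{k+1}=\{s^k>v_b\}\setminus\mathcal A_a^{k+1}$.

Step 1 is uniquely solvable by coercivity. We have $s^k+\mathcal I\hat y=\varepsilon\sigma^{-1}\mathcal B^\star p^k+\mathcal Iy^k$, so for $n=1$ this is the usual method, as in [7, Algorithms 1 and 2]. In the analysis we disregard the stopping test.

If only the upper bound is present, the iteration can be written as
$$\zeta^k=\mathcal L\xi^k-q,\qquad \zeta^k=0\ \text{ on }\mathcal D^k,\qquad\xi^k=0\ \text{ off }\mathcal D^k \tag{2.5}$$
in two ways.

- *Primal form:* $\xi=v_b-v$, $\zeta=\lambda/\gamma$, $\mathcal L=\mathcal H/\gamma$ and $q=(\mathcal Hv_b-d)/\gamma$. Here $\mathcal D^{k+1}=\{\xi^k\ge\zeta^k\}$ is the inactive set.
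- *Dual form:* $\xi=\lambda/\gamma$, $\zeta=v_b-v$, $\mathcal L=\gamma\mathcal H^{-1}$ and $q=\mathcal H^{-1}d-v_b$. Here $\mathcal D^{k+1}=\{\xi^k>\zeta^k\}$ is the active set.

Because $\xi^k\zeta^k=0$, the sets do not change if $\gamma$ or $\mathcal L$ is multiplied by a positive number.

## 3 A hidden maximum principle

The aim of this section is to factorize $\mathcal H$. For this we extend the time interval to $\mathbb T=(-\infty,T)$. Functions on $(0,T)$ are extended by zero. We call an operator $\mathcal P$ *positive* if it maps nonnegative functions to nonnegative functions. Its norm on $L^\infty(\mathbb T)$ is then $\|\mathcal P1\|_\infty$.

### 3.1 Representation on the half-line

For $\mu>0$ and $t\in\mathbb T$ let
$$(\mathcal E_\mu x)(t)=\int_{-\infty}^te^{-\mu(t-s)}x(s)\,\mathrm ds,\qquad(\mathcal E_\mu^\star x)(t)=\int_t^Te^{-\mu(s-t)}x(s)\,\mathrm ds .$$
Both operators have norm at most $1/\mu$ on $L^2(\mathbb T)$ and on $L^\infty(\mathbb T)$.

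Let $(\eta_j,\phi_j)$ and $(\mu_j,\tilde\phi_j)$ be the $H$-orthonormal eigenpairs of $a$ and $a_\varepsilon$ in $V^\ell$. Put $b_j=\langle\chi,\phi_j\rangle$ and $\tilde b_j=\langle\chi,\tilde\phi_j\rangle$. Then $\eta_j,\mu_j\ge\eta$. By Parseval's identity in the energy inner products, $\sum_jb_j^2/\eta_j$ and $\sum_j\tilde b_j^2/\mu_j$ are at most $\kappa$. Expanding the state equation and (2.3) in these bases gives
$$\mathcal F=\varepsilon+\theta\sum_jb_j^2\mathcal E_{\eta_j},\qquad\mathcal M=\sigma+\sigma_Q\sum_jb_j^2\mathcal E_{\eta_j}^\star\mathcal E_{\eta_j}, \tag{3.1}$$
$$\varepsilon\mathcal F^{-1}=1-\mathcal R,\qquad\mathcal R=\frac\theta\varepsilon\sum_j\tilde b_j^2\mathcal E_{\mu_j}. \tag{3.2}$$
The series converge in operator norm. We use them to define $\mathcal F$, $\mathcal M$, $\mathcal R$ and their transposes on $L^\infty(\mathbb T)$. Since $T$ is arbitrary, $\mathcal F(1-\mathcal R)=\varepsilon$ is an identity between integrable convolution kernels on $(0,\infty)$. Hence (3.2) remains valid on $L^\infty(\mathbb T)$.

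The operator $\mathcal R$ is the convolution with a nonnegative, nonincreasing function $r$ on $(0,\infty)$. Let $\rho=\int_0^\infty r\,\mathrm dt$. Applying (3.2) to the constant function $1$, we find
$$1-\rho=\frac{\varepsilon}{\mathcal F1}\ge\frac\varepsilon{\varepsilon+\theta\kappa}=c_2^{-1/2}. \tag{3.3}$$

The formula $\mathcal H=\mathcal F^{-\star}\mathcal M\mathcal F^{-1}$ now defines an operator on $L^\infty(\mathbb T)$. If $v$ vanishes for $t<0$, the restriction of $\mathcal Hv$ to $(0,T)$ agrees with that of Section 2. The reason is that $\mathcal E_\mu$ preserves this support condition, while $\mathcal E_\mu^\star$ uses only later times.

### 3.2 Factorization of the Hessian

A family $(\mathcal G_\omega)_{\omega>0}$ of positive operators on $L^\infty(\mathbb T)$ is a *sub-Markov resolvent* if
$$\mathcal G_\omega-\mathcal G_{\omega'}=(\omega'-\omega)\mathcal G_\omega\mathcal G_{\omega'}\qquad\text{and}\qquad\omega\mathcal G_\omega1\le1 .$$
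The next lemma is an operator form of a standard property of Stieltjes functions. A proof is included in the Appendix.

**Lemma 3.1** *Let $(\mathcal G_\omega)$ be a sub-Markov resolvent and $m(s)=\sigma+\sum_jm_j/(s+\omega_j)$, where $m_j\ge0$, $\omega_j>0$ and $m(0)<\infty$. Then $\sigma+\sum_jm_j\mathcal G_{\omega_j}$ is invertible, and*
$$\sigma\Big(\sigma+\sum_jm_j\mathcal G_{\omega_j}\Big)^{-1}=1-\mathcal P$$
*with a positive operator $\mathcal P$ satisfying $\mathcal P1\le1-\sigma/m(0)$. If, for some $\omega_*>0$, all operators $\mathcal G_\omega-(\omega+\omega_*)^{-1}$ are positive, then so is $\mathcal P-1+\sigma/m(\omega_*)$.*

Let $\mathcal G^0_\omega=\mathcal E_{\sqrt\omega}^\star\mathcal E_{\sqrt\omega}$. Then $\varphi=\mathcal G_\omega^0w$ is the unique bounded solution of
$$-\varphi''+\omega\varphi=w\ \text{ in }\mathbb T,\qquad\varphi(T)=0 .$$
Thus $(\mathcal G_\omega^0)$ is a sub-Markov resolvent. For $\theta=1$ it does not in general commute with $\mathcal F$, and $\mathcal F^{-1}$ is not positive. The key observation is that conjugation with $\mathcal F$ nevertheless preserves the sub-Markov property.

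**Lemma 3.2** *The operators $\mathcal G_\omega=\mathcal F\mathcal G_\omega^0\mathcal F^{-1}$ form a sub-Markov resolvent.*

*Proof* The resolvent identity is invariant under conjugation. Let $\varphi=\mathcal G_\omega^0\mathcal F^{-1}w$ and $x=\mathcal F\varphi=\mathcal G_\omega w$. The convolution $\mathcal F$ maps $W^{2,\infty}(\mathbb T)$ into itself and commutes with differentiation. Moreover, $x-\mathcal Rx=\varepsilon\varphi$ vanishes at $T$. Therefore
$$-x''+\omega x=w\ \text{ in }\mathbb T,\qquad x(T)=(\mathcal Rx)(T). \tag{3.4}$$

Now let $z\in W^{2,\infty}(\mathbb T)$ satisfy $-z''+\omega z\ge0$ and $z(T)\ge(\mathcal Rz)(T)$. Then $z(t)\ge z(T)e^{-\sqrt\omega(T-t)}\ge\min(0,z(T))$, and hence $z(T)\ge\rho\min(0,z(T))$. As $\rho<1$, this forces $z(T)\ge0$, and so $z\ge0$.

By (3.4) this applies to $z=\mathcal G_\omega w$ with $w\ge0$, and to $z=1-\omega\mathcal G_\omega1$. $\square$

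**Theorem 3.1 (Hidden maximum principle)** *For every $V^\ell$ and all $\sigma,\varepsilon,T>0$, $\sigma_Q\ge0$ there are positive operators $\mathcal P_1,\mathcal P_2$ on $L^\infty(\mathbb T)$ such that*
$$\mathcal H=\gamma\,(1-\mathcal P_2)(1-\mathcal P_1)^{-1},\qquad\mathcal P_i1\le1-\frac1{c_i}\quad(i=1,2). \tag{3.5}$$

*Proof* Define
$$1-\mathcal P_1=\sigma(\mathcal F\mathcal M\mathcal F^{-1})^{-1},\qquad1-\mathcal P_2=\varepsilon^2\mathcal F^{-\star}\mathcal F^{-1}=(1-\mathcal R^\star)(1-\mathcal R).$$
By (3.1) we have $\mathcal F\mathcal M\mathcal F^{-1}=\sigma+\sigma_Q\sum_jb_j^2\mathcal G_{\eta_j^2}$. Lemmas 3.1 and 3.2 show that $\mathcal P_1$ is well defined and positive. The bound for $\mathcal P_11$ follows from
$$m(0)=\sigma+\sigma_Q\sum_jb_j^2/\eta_j^2\le\sigma c_1 .$$

The operator $\mathcal P_2=\mathcal R+\mathcal R^\star-\mathcal R^\star\mathcal R$ has a symmetric kernel. Since $r$ is nonincreasing, its value for $s<t$ is
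$$r(t-s)-\int_t^Tr(\tau-t)\,r(\tau-s)\,\mathrm d\tau\ \ge\ (1-\rho)\,r(t-s)\ \ge\ 0. \tag{3.6}$$
Furthermore, $(1-\mathcal P_2)1=(1-\rho)(1-\mathcal R^\star1)\ge(1-\rho)^2\ge1/c_2$ by (3.3). Multiplying the two factors gives (3.5). $\square$

*Remark 3.1* 1) The boundary condition in (3.4) describes a Brownian motion which, on reaching $T$, jumps back with density $r$ or is killed.

2) The operator $\mathcal H$ itself need not have the sign pattern of an M-matrix. For $\dim V^\ell=1$ and $\theta=b_1=1$, the kernel of $\mathcal H/\gamma-1$ at $s<t$ is
$$e^{-\mu_1(t-s)}\Big(-\frac1\varepsilon+\Big(\frac1{\varepsilon^2}+\frac{\sigma_Q}\sigma\Big)\frac{1-e^{-2\mu_1(T-t)}}{2\mu_1}\Big).$$
It takes both signs when $\sigma_Q/\sigma$ is large. $\Diamond$

## 4 Global convergence of the active set method

We now rewrite Algorithm 1 in the variable $x=(1-\mathcal P_1)^{-1}v$. By (3.5),
$$\|x\|_\infty\le c_1\|v\|_\infty,\qquad\|v\|_\infty\le(2-1/c_1)\|x\|_\infty . \tag{4.1}$$
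The function $s=v+\lambda/\gamma$ satisfies $\mathcal P_1x+s=\mathcal P_2x+d/\gamma$ on $(0,T)$. Hence (2.4) becomes $x=\mathcal Tx$, where
$$\mathcal Tx=\max\big(\mathcal P_1x+v_a,\ \min(\mathcal P_2x+d/\gamma,\ \mathcal P_1x+v_b)\big)\quad\text{on }(0,T).$$
On $(-\infty,0)$ we set $\mathcal Tx=\mathcal P_1x$, which expresses $v=0$ there.

Similarly, step 1 of the algorithm becomes $x^k=\mathcal T_kx^k$. Here $\mathcal T_kx$ equals $\mathcal P_1x+v_a$ on $\mathcal A_a^k$, $\mathcal P_1x+v_b$ on $\mathcal A_b^k$, $\mathcal P_2x+d/\gamma$ on the rest of $(0,T)$, and $\mathcal P_1x$ on $(-\infty,0)$.

Each of these maps, say $\mathcal N$, satisfies
$$\mathcal Nx-\mathcal Nx'\le\beta\,\|(x-x')_+\|_\infty . \tag{4.2}$$
It is therefore an order preserving contraction on $L^\infty(\mathbb T)$. Iterating it shows that its fixed point $x_*$ obeys
$$\mathcal Nx\le x\ \Rightarrow\ x_*\le\mathcal Nx,\qquad\mathcal Nx\ge x\ \Rightarrow\ x_*\ge x,\qquad\|x-x_*\|_\infty\le c\,\|\mathcal Nx-x\|_\infty . \tag{4.3}$$
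The fixed points $\bar x$ of $\mathcal T$ and $x^k$ of $\mathcal T_k$ yield bounded solutions of (2.4) and of step 1. By uniqueness in $U$, these are $\bar v$ and $v^k$.

### 4.1 One bound

By a change of sign it suffices to treat an upper bound.

**Theorem 4.1** *Suppose that only one bound is present and $n=1$. For every $V^\ell$, all $\sigma,\varepsilon,T>0$, $\sigma_Q\ge0$ and every starting set the following holds.*

1) *The sequence $(x^k)$ is pointwise monotone, and*
$$\|v^k-\bar v\|_\infty\le(2c_1-1)\,\beta^k\,\|v^0-\bar v\|_\infty .$$
*In particular, $u^k\to\bar u$ and $\lambda^k\to\bar\lambda$ in $L^\infty(0,T)$.*

2) *The convergence $v^k\to\bar v$ is superlinear in $U$.*

*Proof* Without the lower bound we have $\mathcal T\le\mathcal T_k$ for all $k$. Step 4 selects the smaller of the two expressions in the minimum, so
$$\mathcal T_{k+1}x^k=\mathcal Tx^k\le\mathcal T_kx^k=x^k .$$
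Also $\mathcal T_{k+1}\bar x\ge\bar x$. Thus (4.3) gives
$$\bar x\le x^{k+1}\le\mathcal Tx^k\le x^k. \tag{4.4}$$
It follows that $\|x^{k+1}-\bar x\|_\infty\le\beta\|x^k-\bar x\|_\infty$, and (4.1) proves part 1). Part 2) is the semismoothness argument of [8]. We give it in the Appendix because $\chi\in V'$ is allowed. $\square$

In two cases $\mathcal H$ or its inverse has a sign pattern of its own. The number of steps per digit then drops from $O(c)$ to $O(\sqrt c)$. We write $\|u\|_{\mathcal M}^2=\langle\mathcal Mu,u\rangle_U$.

**Theorem 4.2** *In the situation of Theorem 4.1 assume either $\theta=0$, or $\theta=1$ and $\sigma_Q(\varepsilon+\kappa)\le2\sigma\eta$. From $k=1$ on, the active sets increase in the first case and decrease in the second, and*
$$\|u^k-\bar u\|_{\mathcal M}\le2\sqrt c\,\Big(1-\frac1{2\sqrt c}\Big)^{k-1}\|u^1-\bar u\|_{\mathcal M}.$$

For a pure control constraint this means $O(\sigma^{-1/2})$ steps per digit as $\sigma\to0$. The proofs of this theorem and the next two are in the Appendix.

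### 4.2 Two bounds

With two bounds the choice $n=1$ can fail; see Section 6. A delay restores convergence without damping or function evaluations.

**Theorem 4.3** *Let both bounds be present and $n\ge1+c\ln(24c^3)$. For every $V^\ell$ and all starting sets, $u^k\to\bar u$ in $L^\infty(0,T)$, and*
$$\|v^{jn}-\bar v\|_\infty\le5c\,(2c_1-1)\Big(1-\frac1{2c}\Big)^j\|v^0-\bar v\|_\infty\quad\text{for }j\ge0 .$$

Once the upper active set repeats, the steps up to the next update of the lower set are identical and can be skipped.

### 4.3 Discretization in time

Let $h=T/N$. We discretize (2.1) by the implicit Euler method,
$$\langle y_i-y_{i-1},\varphi\rangle_H+h\,a(y_i,\varphi)=h\,\langle f_i+u_i\chi,\varphi\rangle,\qquad i=1,\dots,N .$$
Time integrals are replaced by $h\sum_{i=1}^N$, and the constraint is imposed on $\varepsilon u_i+\theta\langle\chi,y_i\rangle$ for each $i$. The rate $\beta$ tends to one for small $\sigma$ or $\varepsilon$, but in discrete time there is a bound that involves neither parameter.

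**Theorem 4.4** *Theorems 3.1, 4.1 1) and 4.3 hold for the implicit Euler scheme with the same constants, and in the latter two Algorithm 1 stops after finitely many steps. If only one bound is present and $n=1$, it reaches the exact discrete solution at an index*
$$k\le N(1+c_h\ln c_h),\qquad c_h=2\Big(1+\frac N{\eta T}\Big)^2 .$$
*This bound is independent of $\sigma$, $\sigma_Q$, $\varepsilon$, $\chi$, $V^\ell$, the data and the starting set.*

## 5 A-posteriori error analysis

In this section operators and optimal quantities without an index refer to the full problem, $V^\ell=V$. We estimate the error in the constrained output, pointwise in time.

Let $u_p,v_p,\lambda_p\in L^\infty(0,T)$ satisfy the complementarity relation
$$v_p=\mathbb P(v_p+\lambda_p). \tag{5.1}$$
The solution of any Galerkin model qualifies, even if it was computed with a different $\varepsilon$. In contrast to [7, Theorem 3.1], the control $u_p$ need not be feasible for (P). We define the residuals and the estimator by
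$$\delta_1=\mathcal Fu_p-v_p,\qquad\delta_2=\mathcal Mu_p+\mathcal F^\star\lambda_p-g,$$
$$\epsilon_{\mathsf{ape}}=(2c_1-1)\Big(\|\delta_1\|_\infty+\frac2\sigma\|\mathcal F\delta_2\|_\infty\Big).$$
The evaluation takes two state solves and one adjoint solve, and $\mathcal F$ is never inverted. The constant $c_1$ depends neither on $\varepsilon$ nor on $T$.

**Theorem 5.1** *Let (5.1) hold, and let $y_p$ be the state belonging to $u_p$.*

1) *For every $\varepsilon>0$, with one or two bounds,*
$$\|\mathcal I(y_p-\bar y)\|_\infty\le\|\mathcal F(u_p-\bar u)\|_\infty\le\epsilon_{\mathsf{ape}}. \tag{5.2}$$

2) *If $u_p=\mathcal M^{-1}(g-\mathcal F^\star\lambda_p)$, then*
$$\|\delta_1\|_\infty\le\|\mathcal Fu_p-\bar v\|_\infty+\|v_p-\bar v\|_\infty\le(4c_1-1)\|\delta_1\|_\infty .$$

3) *Let $\theta=1$ and $\chi\in H$. Suppose that some control satisfies $u_a+\tau\le\mathcal Iy\le u_b-\tau$ with $\tau>0$. Then (5.2) also holds for the state constrained problem, that is, with $\varepsilon=0$ in (P) and in $\mathcal F$.*

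*Proof* 1) Put $e=\mathcal F(u_p-\bar u)$ and $w=\sigma^{-1}\mathcal F\delta_2$. On $\mathbb T$ define
$$x=(1-\mathcal P_1)^{-1}e-w,\qquad\delta=\delta_1-(1-\mathcal P_1)w .$$
On $(0,T)$ we have $\mathcal He+\lambda_p-\bar\lambda=\mathcal F^{-\star}\delta_2=\gamma(1-\mathcal P_2)w$. Together with (3.5) this gives
$$\bar\lambda-\lambda_p=\gamma(x-\mathcal P_2x)\ \text{ on }(0,T),\qquad v_p-\bar v=x-\mathcal P_1x-\delta\ \text{ on }\mathbb T .$$
By (2.4) and (5.1) the product of the two left-hand sides is nonpositive on $(0,T)$. The second one vanishes for $t<0$. Hence $x$ lies between $\mathcal P_2x$ and $\mathcal P_1x+\delta$ almost everywhere, and
$$\|x\|_\infty\le\max\big((1-1/c_2)\|x\|_\infty,\ (1-1/c_1)\|x\|_\infty+\|\delta\|_\infty\big).$$
This implies $\|x\|_\infty\le c_1\|\delta\|_\infty$, whatever the size of $c_2$. Since $\|\delta\|_\infty\le\|\delta_1\|_\infty+(2-1/c_1)\|w\|_\infty$, we obtain
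$$\|e\|_\infty\le(2-1/c_1)(\|x\|_\infty+\|w\|_\infty)\le(2c_1-1)(\|\delta_1\|_\infty+2\|w\|_\infty).$$
Finally, $\mathcal I(y_p-\bar y)=\mathcal Re$ by (3.2), and $\rho<1$.

2) Here $\delta_2=0$. Apply part 1) and the triangle inequality to $v_p-\bar v=e-\delta_1$.

3) The operator $\mathcal I\mathcal S:U\to L^\infty(0,T)$ is bounded. Taking convex combinations with the strictly feasible control and then approximating, we see that bounded controls satisfying the state constraint with a positive margin are dense in the feasible set. Each of them is feasible for all small $\varepsilon>0$. Hence the optimal controls $\bar u_\varepsilon$ are bounded in $U$, and the upper limit of their costs is at most the optimal cost for $\varepsilon=0$. Their weak limit points are feasible, so $\bar u_\varepsilon\rightharpoonup\bar u_0$.

For fixed $(u_p,v_p,\lambda_p)$ the estimator is continuous at $\varepsilon=0$. The norm $\|\cdot\|_\infty$ is weakly lower semicontinuous on $U$, so (5.2) passes to the limit. $\square$

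*Remark 5.1* For the solution of a POD model with the same $\varepsilon$ we have $\delta_1=\mathcal I(y_p-\bar y^\ell)$ and $\delta_2=\mathcal B^\star(\bar p^\ell-p_p)$, where $p_p$ solves (2.2) for $(y_p,\lambda_p)$. The bound is thus linear in the output errors of the reduced state and adjoint. Part 3) certifies the reduction error and the regularization error together. No $\varepsilon$-uniform bound for the control itself is asserted. $\Diamond$

## 6 Counterexamples

Finally we examine the main restrictions of Theorem 4.1. We use the Dirichlet heat equation on a bounded connected Lipschitz domain $\Omega$. As in [7, Section 2.6], we allow $m$ actuators $\chi_i$, $m$ sensors $\pi_i$ and a terminal cost $\frac{\sigma_\Omega}2\|y(T)\|_H^2$. We take $f=0$, $y_\circ=0$ and $y_Q=0$. Then (2.4), (2.5) and Algorithm 1 keep their form, with $d=0$ and the terminal cost included in $\mathcal M$.

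The mechanism is contained in the following lemma, which is proved in the Appendix.

**Lemma 6.1** *Let $X$ be a $C^2$ curve on $[0,T]$ with values in a Hilbert space. Suppose that $X(t_0),X'(t_0),X''(t_0)$ are linearly independent for some $t_0\in(0,T)$. Then there is $\nu_0>0$ with the following property. Let $\mathcal L=\nu+\mathcal C$ be coercive on $U$, where $0<\nu\le\nu_0$ and the kernel of the integral operator $\mathcal C$ differs from $\langle X(t),X(s)\rangle$ by at most $\nu_0$. Then, for some step function $q$ and some $\mathcal D^0$, the iteration (2.5) has period three under either update rule.*

**Theorem 6.1** *Let $\chi,\pi\in C_c^\infty(\Omega)$ be nonnegative, nonzero and disjointly supported. In each of the following cases there are bounded constraint data and starting sets for which Algorithm 1 with $n=1$ cycles. Unless stated otherwise, $V^\ell=V$, $\sigma_Q=\sigma_\Omega=0$, and only upper bounds are present.*

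1) *$m=1$ with actuator $\chi$ and sensor $\pi$, for all small $\varepsilon$.*

2) *$m=1$ with any linearly independent actuator and sensor in $L^2(\Omega)$, for a suitable three-dimensional space $V^\ell$ and all small $\varepsilon$.*

3) *$m=2$ with $\chi_1=\pi_1=\chi$ and $\chi_2=\pi_2=\vartheta\pi$, for a suitable $\vartheta>0$ and all small $\varepsilon$.*

4) *$m=1$ with actuator $\chi$, $\mathcal I=0$, $\varepsilon=1$ and $\sigma_\Omega=1$, for all small $\sigma$.*

5) *$m=1$ with actuator $\chi$, $\mathcal I=0$, $\varepsilon=1$, $\sigma_Q=1$ and two bounds, for all small $\sigma$.*

*Proof* 1) The operator $\mathcal K=\mathcal I\mathcal S$ is the convolution with $\mathsf k(t)=\langle\pi,e^{t\Delta}\chi\rangle_H$. This kernel is smooth on $[0,\infty)$, is positive for $t>0$ and satisfies $\mathsf k(0)=\mathsf k'(0)=0$. Its extension by zero belongs to $H^2_{\rm loc}(\mathbb R)$, so $X(t)=\mathsf k(t-\cdot)$ is a $C^2$ curve in $U$.

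If $X,X',X''$ were dependent at some $t_0\in(0,T)$, then $\mathsf k$ would solve a nontrivial linear differential equation of order at most two on $(0,t_0)$ with zero initial data. It would then vanish there, which is false.

In the dual form of (2.5), $\mathcal L$ is a positive multiple of
$$\mathcal F\mathcal F^\star=\varepsilon^2+\varepsilon(\mathcal K+\mathcal K^\star)+\mathcal K\mathcal K^\star ,$$
and $\mathcal K\mathcal K^\star$ has the kernel $\langle X(t),X(s)\rangle_U$. Apply Lemma 6.1 and take $u_b=-q$.

2) In this part let $\chi$ and $\pi$ denote the given actuator and sensor. The space $D=\{\varphi\in V\mid\Delta\varphi\in H\}$ has infinite codimension in $V$. We can therefore choose $\psi_1\in V$ outside $D+\operatorname{span}\{\chi,\pi\}$ with $\langle\chi,\psi_1\rangle=1$ and $\langle\pi,\psi_1\rangle=0$.

Then $\chi,\pi,\psi_1,\Delta\psi_1$ are independent in $V'$. Choose $\psi_3\in V\setminus D$ with $\langle\pi,\psi_3\rangle=1$ that is annihilated by $\chi$, $\psi_1$ and $\Delta\psi_1$. Since $\Delta\psi_1,\Delta\psi_3\notin H$, neither vanishes identically on the subspace of $V$ that is $H$-orthogonal to $\chi,\pi,\psi_1,\psi_3$. Choose $\psi_2$ in this subspace with $a(\psi_1,\psi_2)\,a(\psi_2,\psi_3)\ne0$.

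In the basis $\psi_1,\psi_2,\psi_3$ the mass matrix is diagonal and the stiffness matrix is tridiagonal. The input acts on the first coordinate and the output reads the third. Hence the reduced kernel satisfies $\mathsf k(0)=\mathsf k'(0)=0\ne\mathsf k''(0)$, and the argument of part 1) applies.

3) Let $\mathcal K_\pi$ be the convolution with $\langle\pi,e^{t\Delta}\pi\rangle_H$. As long as the first constraint is inactive, the iteration is governed by the second diagonal block of $\mathcal F\mathcal F^\star$. After division by $\vartheta^2$ this block is
$$(\varepsilon/\vartheta)^2+\varepsilon(\mathcal K_\pi+\mathcal K_\pi^\star)+\vartheta^2\mathcal K_\pi\mathcal K_\pi^\star+\mathcal K\mathcal K^\star .$$
Lemma 6.1 applies if first $\vartheta$ and then $\varepsilon$ is small. The three iterates are bounded, so a large constant bound keeps the first constraint inactive.

4) The operator $\mathcal H-\sigma$ has the kernel $\langle X(t),X(s)\rangle_H$ with $X(t)=e^{(T-t)\Delta}\chi$. Eigenfunctions are analytic in $\Omega$, so $\chi$ is not a finite combination of them. Hence $X,X',X''$ are independent. Use the primal form of (2.5) with $\mathcal L=\mathcal H$ and the bounded function $u_b=\mathcal H^{-1}q$.

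5) Let $u_b(t)=-u_a(t)=T-t$, and choose $j$ with $b_j\ne0$. The function $\mathcal E_{\eta_j}^\star\mathcal E_{\eta_j}u_b$ is positive on $[0,T)$ and has negative derivative at $T$. By (3.1), $\mathcal S^\star\mathcal Su_b\ge\tau u_b$ for some $\tau>0$. Since $s^k=-\sigma^{-1}\mathcal S^\star\mathcal Su^k$, for $\sigma<\tau$ the iterates started from $\mathcal A_b^0=(0,T)$ alternate between $u_b$ and $u_a$. $\square$

*Remark 6.1* For one input and no terminal cost, consider the property that the one-sided method converges for all parameters, data and Galerkin spaces. By part 2) it requires sensor and actuator to be proportional. By Theorem 4.1, after rescaling the constraint, it holds if the sensor is a nonnegative multiple of the actuator. Negative multiples remain open. By part 3) the property can fail with several collocated inputs, the situation of [7, Run 5.1], although we do not identify the cause of the failure observed there. $\Diamond$

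## Appendix

### Proof of Lemma 3.1

Suppose first that the sum is finite. We may assume that the $\omega_j$ are distinct and the $m_j$ positive. The rational function $m$ decreases strictly between its poles and tends to $\sigma$ at infinity. So it has as many zeros $-\nu_j$ as poles, all negative and simple, and
$$\frac\sigma{m(s)}=1-\sum_j\frac{w_j}{s+\nu_j},\qquad w_j=-\frac\sigma{m'(-\nu_j)}>0 .$$
By the resolvent identity, the products $\mathcal G_{\omega_i}\mathcal G_{\nu_j}=\mathcal G_{\nu_j}\mathcal G_{\omega_i}$ expand exactly like the corresponding partial fractions. Hence the asserted inversion formula holds with $\mathcal P=\sum_jw_j\mathcal G_{\nu_j}$. The two bounds follow from
$$\sum_j\frac{w_j}{\nu_j}=1-\frac\sigma{m(0)},\qquad\sum_j\frac{w_j}{\nu_j+\omega_*}=1-\frac\sigma{m(\omega_*)} .$$
For an infinite sum, the partial sums converge in norm and their inverses are bounded by $2/\sigma$. The inverses therefore converge in norm as well, and all assertions pass to the limit. $\square$

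### Proof of Theorem 4.1, part 2)

By (3.1) and (3.2), $\mathcal C=1-\mathcal H/\gamma$ is compact on $U$ and bounded on $L^\infty(0,T)$. Let $\bar s=\bar v+\bar\lambda/\gamma$ and $e^k=v^k-\bar v$, so that $s^k-\bar s=\mathcal Ce^k$. We have
$$e^{k+1}=(v_b-\bar s)_+\ \text{ on }\mathcal A_b^{k+1},\qquad\gamma^{-1}\mathcal He^{k+1}=(\bar s-v_b)_+\ \text{ elsewhere}.$$
Since $\mathcal A_b^{k+1}=\{s^k>v_b\}$, these right-hand sides are bounded by $1_{Z_k}|\mathcal Ce^k|$, where $Z_k=\{0<|\bar s-v_b|\le|\mathcal Ce^k|\}$. Coercivity of $\mathcal H$ yields
$$\|e^{k+1}\|_U\le C\,\|1_{Z_k}\mathcal C\|_{\mathcal L(U)}\|e^k\|_U$$
with $C$ independent of $k$. By part 1) the measure of $Z_k$ tends to zero. Compactness of $\mathcal C$ then implies $\|1_{Z_k}\mathcal C\|_{\mathcal L(U)}\to0$. $\square$

### Proof of Theorem 4.2

We use the dual form of (2.5) for $\theta=0$ and the primal form for $\theta=1$.

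*Step 1: $\mathcal P=1-\mathcal L$ is positive, and $\langle\mathcal L\xi,\xi\rangle_U\ge\|\xi\|_U^2/c$.*

For $\theta=0$ we have $\mathcal L=\sigma\mathcal M^{-1}$ on $U$ and $\|\mathcal M\|_{\mathcal L(U)}\le\sigma c_1$, which gives the lower bound. Let $w\ge0$ be bounded, and set $v=\mathcal Lw$ and $x=(1-\mathcal P_1)^{-1}v$. As $\mathcal P_2=0$, we have $x=w$ on $(0,T)$ and $x=\mathcal P_1x$ on $(-\infty,0)$. A Neumann series gives $x\ge0$, and so $\mathcal Pw=\mathcal P_1x\ge0$ on $(0,T)$.

For $\theta=1$ the lower bound follows from $\|\mathcal F\|_{\mathcal L(U)}\le\varepsilon+\kappa$. By (2.3),
$$\mathcal P=\mathcal P_2-\frac{\sigma_Q}\sigma\sum_j\tilde b_j^2\mathcal E_{\mu_j}^\star\mathcal E_{\mu_j}.$$
The kernel of $\mathcal E_\mu^\star\mathcal E_\mu$ is at most $e^{-\mu|t-s|}/(2\mu)$. By (3.3) and (3.6), the kernel of $\mathcal P$ is therefore at least
$$\varepsilon\,r(|t-s|)\Big(\frac1{\varepsilon+\kappa}-\frac{\sigma_Q}{2\sigma\eta}\Big)\ge0 .$$

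In both cases $|\langle\mathcal P\xi,\xi\rangle_U|\le\langle\mathcal P|\xi|,|\xi|\rangle_U\le\beta\|\xi\|_U^2$. Thus $\|\mathcal P\|_{\mathcal L(U)}\le\beta$, and $\mathcal L$ has norm at most $2$.

*Step 2: the sets $\mathcal D^k$, $k\ge1$, increase.* This is the M-matrix argument of [8]. The increment $e_{k+1}=\xi^{k+1}-\xi^k$ satisfies
$$e_{k+1}=1_{\mathcal D^{k+1}}\mathcal Pe_{k+1}-\min(\xi^k,\zeta^k),$$
and $\min(\xi^k,\zeta^k)\le0$. Hence $e_{k+1}\ge-\min(\xi^k,\zeta^k)\ge0$. On $\mathcal D^{k+1}$ this gives $\xi^{k+1}-\zeta^{k+1}\ge\xi^k-\zeta^k$, so $\mathcal D^{k+1}\subset\mathcal D^{k+2}$.

*Step 3: the rate.* We use exponential weights in the manner of Combes and Thomas [5]. For $k\ge2$ the function $e_k$ is supported in $\mathcal D^k$, and $\mathcal Le_k=\zeta^k-\zeta^{k-1}$ vanishes on $\mathcal D^{k-1}$. So the $e_k$ are $\mathcal L$-orthogonal. Moreover, $\mathcal Le_k=-\mathcal Pe_k\le0$ off $\mathcal D^k$. Put
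$$E_k=\langle\mathcal Le_k,e_k\rangle_U,\qquad B_k=\mathcal D^k\setminus\mathcal D^{k-1},\qquad g_k=1_{B_k}\mathcal Le_k=-1_{B_k}\zeta^{k-1}.$$
Then $\|g_k\|_U^2\le2E_k$. For $k\ge3$ the update rule gives $\zeta^{k-2}\ge0$ on $B_k$, and therefore $\mathcal Le_{k-1}\le-g_k$ there.

Let $\tau=1-1/(2\sqrt c)$, $w_1=0$ and $w_k=\tau^{2-k}$ for $k\ge2$. The function $z=\sum_{k=2}^Kw_ke_k$ is nonnegative and supported in $\mathcal D^K$. It satisfies $\mathcal Lz=0$ on $\mathcal D^1$ and $\mathcal Lz\le(w_k-w_{k-1})g_k$ on $B_k$ for $2\le k\le K$. Since the $B_k$ are disjoint,
$$\langle\mathcal Lz,z\rangle_U\le\|z\|_U\Big(2\sum_{k=2}^K(w_k-w_{k-1})^2E_k\Big)^{1/2}.$$
Using $\|z\|_U^2\le c\,\langle\mathcal Lz,z\rangle_U$ and orthogonality, we get
$$\sum_{k=2}^Kw_k^2E_k\le2c\sum_{k=2}^K(w_k-w_{k-1})^2E_k\le2cE_2+\frac12\sum_{k=3}^Kw_k^2E_k .$$
Thus $\sum_{k\ge2}w_k^2E_k\le4cE_2$, and $\sum_{j>k}E_j\le4c\,\tau^{2(k-1)}\sum_{j>1}E_j$. By Theorem 4.1, $\sum_{j>k}E_j=\langle\mathcal L(\bar\xi-\xi^k),\bar\xi-\xi^k\rangle_U$. In both forms this is a fixed multiple of $\|u^k-\bar u\|_{\mathcal M}^2$. $\square$

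### Proof of Theorem 4.3

Let $k$ be a multiple of $n$ and put
$$x=x^k,\qquad E=\|x-\bar x\|_\infty,\qquad D=\|(x-\mathcal Tx)_+\|_\infty .$$
Denote by $E^+$ and $D^+$ the same quantities for $x^+=x^{k+n}$.

We freeze the lower active set. Define $\mathcal Nz=\mathcal P_1z+v_a$ on $\mathcal A_a^{k+1}$, $\mathcal Nz=\min(\mathcal P_2z+d/\gamma,\mathcal P_1z+v_b)$ on the rest of $(0,T)$, and $\mathcal Nz=\mathcal P_1z$ on $(-\infty,0)$. This map satisfies (4.2). Let $x_*$ be its fixed point. We have $\mathcal N\le\mathcal T$, and hence $x_*\le\bar x$. Steps 3 and 4 give $\mathcal Nx=\mathcal T_{k+1}x=\mathcal Tx$.

From $x-x_*\le D+\mathcal Nx-\mathcal Nx_*$ and (4.2) we obtain $\|(x-x_*)_+\|_\infty\le cD$. Therefore
$$0\le\bar x-x_*=(\mathcal T\bar x-\mathcal Tx)+(\mathcal Nx-\mathcal Nx_*)\le\beta E+cD .$$

Since $\|\mathcal Tx-x\|_\infty\le2E$, both $x_*$ and $x^{k+1}$ lie within distance $2cE$ of $x$ by (4.3). The functions $x^{k+1},\dots,x^{k+n}$ are iterates of the one-sided method for $\mathcal N$. The argument for (4.4) gives
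$$0\le x^{k+i}-x_*\le4c\,\beta^{i-1}E\quad\text{for }1\le i\le n. \tag{A.1}$$
In particular $\mathcal Tx^+\ge\mathcal Nx^+\ge x_*$. We conclude that
$$D^+\le4c\beta^{n-1}E,\qquad E^+\le\beta E+cD+4c\beta^{n-1}E .$$

By the choice of $n$ we have $4c(1+2c)\beta^{n-1}\le12c^2e^{-(n-1)/c}\le1/(2c)$. It follows that
$$E^++2cD^+\le\Big(1-\frac1{2c}\Big)(E+2cD).$$
As $E+2cD\le5cE$, the estimate follows from (4.1). By (A.1) the intermediate iterates lie within distance $7cE$ of $\bar x$, so the whole sequence converges. $\square$

### Proof of Theorem 4.4

*Step 1: the factorization.* We replace $L^\infty(\mathbb T)$ by the bounded sequences $(x_i)_{i\le N}$ and set
$$(\mathcal E_\mu x)_i=h\sum_{l\ge0}(1+h\mu)^{-l-1}x_{i-l},$$
with transpose $\mathcal E_\mu^\star$. Since $\mathcal E_\mu1=1/\mu$, formulas (3.1)–(3.3) are unchanged. The operator $\mathcal R$ is a convolution with a nonincreasing sequence $r_0\ge r_1\ge\dots\ge0$ of sum $\rho$. So (3.6), with sums, gives the claims on $\mathcal P_2$.

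Let $(\Delta_h\varphi)_i=(\varphi_{i+1}-2\varphi_i+\varphi_{i-1})/h^2$. Let $\mathcal G^0_\omega$ be the inverse of $\omega-\Delta_h$ under the boundary condition $\varphi_{N+1}=0$. Composing the two Euler recursions shows
$$\mathcal E_\mu^\star\mathcal E_\mu=\frac1{1+h\mu}\,\mathcal G^0_\omega\qquad\text{with }\omega=\frac{\mu^2}{1+h\mu}.$$
As in Lemma 3.2, let $\varphi=\mathcal G_\omega^0\mathcal F^{-1}w$ and define $x=\mathcal F\varphi$ for all $i\le N+1$. Then
$$\omega x_i-(\Delta_hx)_i=w_i\quad(i\le N),\qquad x_{N+1}=(\mathcal Rx)_{N+1}. \tag{A.2}$$
A bounded sequence with $\omega z-\Delta_hz\ge0$ satisfies $z\ge\min(0,z_{N+1})$, so the proof of that lemma carries over. We apply Lemma 3.1 with
$$m_j=\frac{\sigma_Qb_j^2}{1+h\eta_j},\qquad\omega_j=\frac{\eta_j^2}{1+h\eta_j}.$$
The value $m(0)$ is the same as before, and (3.5) follows.

Theorems 4.1 1) and 4.3 use only (3.5). There are finitely many pairs of active sets, so a convergent sequence of iterates attains its limit.

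*Step 2: a discount factor independent of the parameters.* If $w\ge0$, then $x\ge0$ in (A.2), and hence $(\omega+\omega_*)x_i\ge w_i$ with $\omega_*=2/h^2$. Put $\tau_1=\sigma/m(\omega_*)$. By Lemma 3.1 we can write $1-\mathcal P_1=\tau_1(1-\mathcal P_1')$, where $\mathcal P_1'$ is positive and
$$(1-\mathcal P_1')1\ge\frac{m(\omega_*)}{m(0)}\ge\inf_j\frac{\omega_j}{\omega_j+\omega_*}\ge\Big(1+\frac{2(1+h\eta)}{(h\eta)^2}\Big)^{-1}\ge\frac1{c_h}.$$

The off-diagonal entries of $1-\mathcal P_2$ are nonpositive. Its diagonal entries are at most $(1-r_0)^2+\sum_{l\ge1}r_l^2$. Since $\sum_{l\ge1}r_l\le1-r_0$, this is at most $\tau_2=2(1-r_0)^2$. So $1-\mathcal P_2=\tau_2(1-\mathcal P_2')$ with a positive operator $\mathcal P_2'$. Comparing diagonals and row sums in (3.2), we find
$$\frac{1-\rho}{1-r_0}=\frac{\varepsilon+\theta\sum_jb_j^2h/(1+h\eta_j)}{\varepsilon+\theta\sum_jb_j^2/\eta_j}\ge\frac{h\eta}{1+h\eta}.$$
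Hence $(1-\mathcal P_2')1\ge(1-\rho)^2/\tau_2\ge1/c_h$.

Thus (3.5) also holds with $\mathcal P_i'$, $c_h$ and $\gamma\tau_2/\tau_1$ in place of $\mathcal P_i$, $c_i$ and $\gamma$. For one bound the iteration does not depend on $\gamma$. Therefore (4.4) holds for the new factorization, which we use from now on.

*Step 3: counting the iterations.* We follow [24, 25]. Let $z^k=\mathcal T_k\bar x-\bar x\ge0$. This sequence vanishes for $i\le0$. For $1\le i\le N$ its value depends only on whether $i\in\mathcal A_b^k$, and it is zero for at least one of the two alternatives.

From $x^k=\mathcal T_kx^k\ge\mathcal T_k\bar x$ and (4.3) we obtain
$$\|z^k\|_\infty\le\|x^k-\bar x\|_\infty\le c_h\|z^k\|_\infty .$$
Put $K=\lfloor c_h\ln c_h\rfloor+1$. If $x^k\ne\bar x$, then for all $l\ge k+K$
$$\|z^l\|_\infty\le(1-1/c_h)^Kc_h\|z^k\|_\infty<\|z^k\|_\infty .$$
At a node where $z^k$ is maximal we therefore have $z^l=0$ for all $l\ge k+K$. Each block of $K$ steps settles a new node in this way, so $x^{NK}=\bar x$. $\square$

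### Proof of Lemma 6.1

*Step 1: three variables.* Let $0<\mathsf a,\mathsf b,\mathsf c<1$ satisfy
$$\mathsf a^2+\mathsf c^2-\mathsf{abc}>1. \tag{A.3}$$
Consider (2.5) with
$$\mathsf L=\begin{pmatrix}1&\mathsf a&-\mathsf b\\ \mathsf a&1&-\mathsf c\\-\mathsf b&-\mathsf c&1\end{pmatrix},\qquad\mathsf q=(\alpha,\ \mathsf c-\alpha,\ \mathsf c\alpha-1),$$
where $\alpha>0$ is small. The iteration runs through three sets.

- For $\mathcal D=\emptyset$, the vector $\zeta=-\mathsf q$ has the signs $(-,-,+)$. The next set is $\{1,2\}$.
- For $\mathcal D=\{1,2\}$ and $\alpha\to0$, we have $(1-\mathsf a^2)(\xi_1,\xi_2,\zeta_3)\to(-\mathsf{ac},\ \mathsf c,\ 1-\mathsf a^2-\mathsf c^2+\mathsf{abc})$. By (A.3) the next set is $\{2,3\}$.
- For $\mathcal D=\{2,3\}$, we get $\xi_2=-\alpha$, $\xi_3=-1$ and $\zeta_1=\mathsf b-(1+\mathsf a)\alpha>0$. The next set is $\emptyset$.

All signs are strict.

*Step 2: four times.* Let $\Pi$ be the orthogonal projection onto $X(t_0)^\perp$. For small $s\ne0$ let $N(s)$ be the unit vector in the direction of $\Pi X(t_0+s)/s$. By Taylor's formula and the independence assumption,
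$$N(s)=N_0+sN_1+o(s)\quad\text{with }N_1\ne0 .$$
Put $t_1=t_0+2s$, $t_2=t_0+s$ and $t_3=t_0-s$ with $s>0$. The Gram matrix of the normalized vectors $\Pi X(t_i)$, $i=1,2,3$, has the form $\mathsf L$. With $\varsigma=s^2\|N_1\|^2$, and up to terms $o(\varsigma)$,
$$\mathsf a=1-\tfrac12\varsigma,\qquad\mathsf c=1-2\varsigma,\qquad\mathsf b=1-\tfrac92\varsigma .$$
So $\mathsf a^2+\mathsf c^2-\mathsf{abc}=1+2\varsigma+o(\varsigma)$. Fix $s$ so small that Step 1 applies.

Let $\Gamma_{ij}=\langle X(t_i),X(t_j)\rangle$ for $0\le i,j\le3$, and set
$$q_0=M\Gamma_{00},\qquad q_i=\|\Pi X(t_i)\|\,\mathsf q_i+M\Gamma_{i0}\quad(i=1,2,3).$$
If $0\in\mathcal D$, eliminating $\xi_0=M-\sum_{j\ge1}\Gamma_{0j}\xi_j/\Gamma_{00}$ leaves the system of Step 1, up to positive scalings. For large $M$ we have $\xi_0>0$ in all three cases. Hence the iteration for $(\Gamma,q)$ cycles through $\{0\}$, $\{0,1,2\}$ and $\{0,2,3\}$ with strict signs. The three principal submatrices are invertible, so the same is true for $\Gamma+\tau I$ with some fixed $\tau>0$.

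*Step 3: intervals.* Let $\delta=\nu/\tau$ and $J_i=(t_i,t_i+\delta)$. For small $\nu_0$ these are disjoint subintervals of $(0,T)$. Put $q=q_i$ on $J_i$. Let $\mathcal D$ be the union of the $J_i$ over one of the three index sets, and write $\xi=\tilde\xi/\delta$. Then (2.5) requires
$$(\tau+\delta^{-1}\mathcal C)\tilde\xi=q\quad\text{on }\mathcal D .$$

Suppose first that the kernel of $\mathcal C$ equals $\Gamma_{ij}$ on $J_i\times J_j$. The operator on the left then acts as a principal submatrix of $\Gamma+\tau I$ on piecewise constant functions, and as $\tau$ on functions with zero mean on each interval. Its inverse on $L^\infty(\mathcal D)$ is bounded independently of $\delta$. The functions $\tilde\xi$ and $\zeta$ take on $J_i$ the values found in Step 2.

On $J_i\times J_j$ the actual kernel differs from $\Gamma_{ij}$ by $O(\nu_0)$. This changes $\delta^{-1}\mathcal C$ by $O(\nu_0)$ as an operator on $L^\infty(\bigcup_iJ_i)$. For small $\nu_0$ all strict signs therefore persist throughout the intervals.

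On the rest of $(0,T)$ we take for $q$ a negative constant so large in modulus that $\zeta=\mathcal C\xi-q>0$ for all three iterates. The three sets then form a cycle. $\square$

## References

1. I. Ben Gharbia and J.Ch. Gilbert. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Mathematical Programming*, 134:349–364, 2012.
2. M. Bergounioux, K. Ito, and K. Kunisch. Primal-dual strategy for constrained optimal control problems. *SIAM Journal on Control and Optimization*, 37:1176–1194, 1999.
3. O. Bokanowski, S. Maroso, and H. Zidani. Some convergence results for Howard's algorithm. *SIAM Journal on Numerical Analysis*, 47:3001–3026, 2009.
4. F.E. Curtis, Z. Han, and D.P. Robinson. A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Computational Optimization and Applications*, 60:311–341, 2015.
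5. J.M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.
6. W. Feller. The parabolic differential equations and the associated semi-groups of transformations. *Annals of Mathematics*, 55:468–519, 1952.
7. M. Gubisch and S. Volkwein. POD a-posteriori error analysis for optimal control problems with mixed control-state constraints. *Konstanzer Schriften in Mathematik*, No. 314, 2013.
8. M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM Journal on Optimization*, 13:865–888, 2003.
9. M. Hintermüller, I. Kopacka, and S. Volkwein. Mesh-independence and preconditioning for solving parabolic control problems with mixed control-state constraints. *ESAIM: Control, Optimisation and Calculus of Variations*, 15:626–652, 2009.
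10. M. Hinze and M. Vierling. The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization. *Optimization Methods and Software*, 27:933–950, 2012.
11. A.J. Hoffman and R.M. Karp. On nonterminating stochastic games. *Management Science*, 12:359–370, 1966.
12. R.A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, Cambridge, 1960.
13. K. Ito and K. Kunisch. Convergence of the primal-dual active set strategy for diagonally dominant systems. *SIAM Journal on Control and Optimization*, 46:14–34, 2007.
14. M. Kartmann, M. Manucci, B. Unger, and S. Volkwein. Balancing-based model reduction for output-constrained optimal control of switched linear systems. arXiv:2611.18424, 2026.
15. K. Kunisch and A. Rösch. Primal-dual active set strategy for a general class of constrained optimal control problems. *SIAM Journal on Optimization*, 13:321–334, 2002.
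16. O.L. Mangasarian. Linear complementarity problems solvable by a single linear program. *Mathematical Programming*, 10:263–270, 1976.
17. C. Meyer, U. Prüfert, and F. Tröltzsch. On two numerical methods for state-constrained elliptic control problems. *Optimization Methods and Software*, 22:871–899, 2007.
18. R.H. Nochetto, K.G. Siebert, and A. Veeser. Pointwise a posteriori error control for elliptic obstacle problems. *Numerische Mathematik*, 95:163–195, 2003.
19. J.-S. Pang. Hidden Z-matrices with positive principal minors. *Linear Algebra and its Applications*, 23:201–215, 1979.
20. L.C.G. Rogers. Wiener–Hopf factorization of diffusions and Lévy processes. *Proceedings of the London Mathematical Society*, 47:177–191, 1983.
21. R.L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions: Theory and Applications*. De Gruyter, Berlin, second edition, 2012.
22. F. Tröltzsch and S. Volkwein. POD a-posteriori error estimates for linear-quadratic optimal control problems. *Computational Optimization and Applications*, 44:83–115, 2009.
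23. V. Vigon. *Simplifiez vos Lévy en titillant la factorisation de Wiener–Hopf*. PhD thesis, INSA de Rouen, 2002.
24. B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Mathematics of Operations Research*, 41:758–774, 2016.
25. Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36:593–603, 2011.
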